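# Informativity Conditions for Multiple Signals: A Short Proof of the Extended Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma represents the trajectories of a linear system by measured data. Cao and Wang extended it to three weighted excitation conditions for multiple signals. For a controllable linear time-invariant system with $n$ states and noise-free data, each condition, imposed on the inputs at order $L+n$, makes the data span all trajectories of length $L$. We give a short proof of this theorem and of its rank condition. The proof rests on one observation: once the rank deficiency of the data matrix is positive, it grows strictly with the depth of the matrix. Only dimension counting and the definition of controllability are used. We also give brief proofs of the relations among the three conditions and of the minimal signal lengths they require.

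## 1. Introduction

Much of data-driven control relies on the fundamental lemma of Willems et al. (2005). It states that one trajectory of a controllable linear system, driven by a persistently exciting (PE) input of high enough order, generates all trajectories of a given length. Van Waarde et al. (2020) allowed several trajectories by placing their Hankel matrices side by side. Cao and Wang (2025) introduced three weighted collectively persistently exciting (CPE) conditions, called mosaic, cumulative and hybrid. Their central result, stated in their Lemmas 1 and 2, extends the fundamental lemma to each condition.

Several proofs of the underlying lemma are available. The original one is behavioral. The simplest one known to us for multiple trajectories is that of van Waarde et al. (2020). It turns one left annihilator of the data matrix into $n+1$ annihilators of a deeper matrix. It then shows that the first annihilator vanishes, using induction, the Cayley–Hamilton theorem and back-substitution. Cao and Wang start from the same $n+1$ vectors. Berberich et al. (2023), following Green and Moore (1986), filter the data by the characteristic polynomial and obtain quantitative bounds. Markovsky et al. (2023) give a constructive proof for single-input systems. Camlibel and Rapisarda (2024) deduce the lemma from an identifiability theorem that compares Hankel ranks at different depths.

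Our aim is to remove the matrix computations. We measure how far the data windows of length $\ell$ are from spanning all trajectories of that length. If this deficiency does not grow from $\ell$ to $\ell+1$, no input can drive a window out of the span of the data. Controllability then forces the deficiency to be zero. A positive deficiency at length $L$ would therefore exceed $n$ at length $L+n$, which excitation forbids.

Two ingredients have precedents. The final comparison of $n+1$ with $n$ is the one used by Willems et al. (2005) and van Waarde et al. (2020). The principle that a stalled rank yields an invariant subspace, which controllability forces to be the whole space, appears in the online experiment design of van Waarde (2022), who credits Hautus (1977). There the depth is fixed and samples are added, whereas here the data are fixed and the depth varies. We are not aware of an earlier proof of the fundamental lemma along these lines.

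The contributions are as follows.

- We prove the extended fundamental lemma and its rank condition under the hypotheses of Cao and Wang, by one argument for all three conditions (Lemma 1 and Theorem 2). No earlier version of the fundamental lemma is invoked.
- We reduce their transformation theorem to one fact about matrix products (Theorem 1). We also attain the minimal lengths with explicit signals, none of which is PE, provided there are at least two signals and the Hankel matrices have at least two rows (Theorem 3).

Section 2 fixes notation. Section 3 treats the three conditions and the fundamental lemma, and Section 4 treats signal design. Section 5 gives an example, and Section 6 concludes. The adaptive identification results of Cao and Wang are not considered.

## 2. Preliminaries

### 2.1 Notation

The column space, row space and left kernel of a matrix $P$ are $\operatorname{im}P$, $\operatorname{row}P$ and $\operatorname{leftker}P$. The last two consist of row vectors. We write $\mathbf 1_p$ for the all-ones column and $\otimes$ for the Kronecker product. The integers $n,m,L,p$ are positive.

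For a signal $z$, the column $z^{[a,b]}$ stacks $z(a),\dots,z(b)$. An *$\ell$-window* of $z$ is a block of $\ell$ consecutive samples. For a signal of length $T\ge \ell$, the Hankel matrix lists these windows:

$$
H_\ell(z)=\begin{bmatrix}z^{[0,\ell-1]}&z^{[1,\ell]}&\cdots&z^{[T-\ell,T-1]}\end{bmatrix}.
$$

### 2.2 Persistency of Excitation and System Trajectories

**Definition 1** (Willems et al., 2005). A signal $z$ is PE of order $L$ if $H_L(z)$ has full row rank.

We study the system

$$
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m. \tag{1}
$$

The pair $(A,B)$ is *controllable* if every state can be reached from the origin in finitely many steps.

An *$\ell$-long trajectory* is a sequence $(x(k),u(k))_{k=0}^{\ell-1}$ satisfying (1) for $0\le k\le\ell-2$. We identify it with the column that stacks $x^{[0,\ell-1]}$ over $u^{[0,\ell-1]}$. These trajectories form a vector space $\mathcal B_\ell$. The initial state and the inputs are free and determine the remaining states. Hence

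$$
\mathcal B_\ell\to\mathbb R^{n+m\ell},\qquad (x,u)\mapsto\big(x(0),u^{[0,\ell-1]}\big) \tag{2}
$$

is an isomorphism.

## 3. The Three CPE Conditions and the Fundamental Lemma

This section recalls the three conditions. Theorem 1 relates them, Lemma 1 gives the rank property behind our proof, and Theorem 2 is the main result.

### 3.1 Mosaic, Cumulative and Hybrid Excitation

Let $z=\{z_i\}_{i=1}^p$ be $\mathbb R^m$-valued signals of lengths $T_i\ge L$. Let $\alpha_1,\dots,\alpha_p$ be nonzero weights, and let $1\le\bar p\le p$.

**Definition 2** (Cao and Wang, 2025). The family $z$ is mosaic, cumulative or hybrid CPE (MCPE, CCPE or HCPE) of order $L$ if the corresponding matrix has full row rank:

$$
\begin{aligned}
H_L^{mos}(z)&=\begin{bmatrix}\alpha_1H_L(z_1)&\cdots&\alpha_pH_L(z_p)\end{bmatrix},\\
H_L^{cum}(z)&=\textstyle\sum_{i=1}^p\alpha_iH_L(z_i),\\
H_L^{hyb}(z)&=\begin{bmatrix}\sum_{i=1}^{\bar p}\alpha_iH_L(z_i)&\alpha_{\bar p+1}H_L(z_{\bar p+1})&\cdots&\alpha_pH_L(z_p)\end{bmatrix}.
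\end{aligned}
$$

Signals that are added together must have a common length $T_0$.

Theorems 1 and 2 are proved for each fixed choice of weights. They therefore also hold when hypotheses and conclusions are both required for all nonzero weights.

Since $H_L$ is linear, each of the three matrices lists the $L$-windows of a family of *combined signals*. These families are, respectively,

$$
\{\alpha_iz_i\}_{i=1}^p,\qquad
\Big\{\sum_{i=1}^p\alpha_iz_i\Big\},\qquad
\Big\{\sum_{i=1}^{\bar p}\alpha_iz_i,\ \alpha_{\bar p+1}z_{\bar p+1},\dots,\alpha_pz_p\Big\}. \tag{3}
$$

They do not depend on $L$.

### 3.2 Transformation Relations and Rank Deficiency

Put $c_i=T_i-L+1$ for $0\le i\le p$, put $r=\sum_{i>\bar p}c_i$, and define

$$
S_1=\mathbf 1_p\otimes I_{c_0},\qquad
S_2=\begin{bmatrix}\mathbf 1_{\bar p}\otimes I_{c_0}&0\\0&I_r\end{bmatrix},\qquad
S_3=\mathbf 1_{p-\bar p+1}\otimes I_{c_0}.
$$

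**Theorem 1.** *For excitation of order $L$, the following hold.*

1. *CCPE implies MCPE and HCPE.*
2. *MCPE implies*
   - *(i) CCPE, if $T_1=\dots=T_p=T_0$ and $\operatorname{row}H_L^{mos}(z)\cap\operatorname{leftker}S_1=\{0\}$;*
   - *(ii) HCPE, if $T_1=\dots=T_{\bar p}=T_0$ and $\operatorname{row}H_L^{mos}(z)\cap\operatorname{leftker}S_2=\{0\}$.*
3. *HCPE implies*
   - *(i) MCPE;*
   - *(ii) CCPE, if $T_1=\dots=T_p=T_0$ and $\operatorname{row}H_L^{hyb}(z)\cap\operatorname{leftker}S_3=\{0\}$.*

*In 2(i), 2(ii) and 3(ii), the intersection condition is also necessary.*

**Proof.** See Appendix A. ∎

**Remark 1.** The implications are Theorem 1 of Cao and Wang (2025), with the matrix sizes in 2(ii) and 3(ii) corrected. Whenever the sizes printed there are compatible, their conditions coincide with ours.

Now let $\{(x_i,u_i)\}_{i=1}^p$ be trajectories of (1) of lengths $T_i$, and fix $\star\in\{mos,cum,hyb\}$. For $1\le\ell\le\min_iT_i$, set

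$$
\mathcal D_\ell=\operatorname{im}\begin{bmatrix}H_\ell^\star(x)\\H_\ell^\star(u)\end{bmatrix}.
$$

By linearity, the combinations (3) of the data are again trajectories of (1), and $\mathcal D_\ell$ is the span of their $\ell$-windows. This is all we shall use about the three structures. In particular, $\mathcal D_\ell\subseteq\mathcal B_\ell$. Define the *deficiency*

$$
d_\ell=\dim\mathcal B_\ell-\dim\mathcal D_\ell=n+m\ell-\dim\mathcal D_\ell .
$$

**Lemma 1.** *Let $(A,B)$ be controllable and $1\le\ell<\min_iT_i$. If $d_\ell>0$, then $d_{\ell+1}>d_\ell$.*

**Proof.** See Appendix B. ∎

### 3.3 The Extended Fundamental Lemma

**Theorem 2.** *Let $(A,B)$ be controllable, and let $\{(x_i,u_i)\}_{i=1}^p$ be trajectories of (1). Suppose the inputs are MCPE, CCPE or HCPE of order $L+n$, and let $\star$ be the corresponding structure. Then*

$$
\operatorname{rank}\begin{bmatrix}H_1^\star\big(\{x_i^{[0,T_i-L]}\}_{i=1}^p\big)\\H_L^\star(u)\end{bmatrix}=n+mL. \tag{4}
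$$

*Moreover, $(\bar x,\bar u)$ is an $L$-long trajectory of (1) if and only if, for some real vector $g$,*

$$
\begin{bmatrix}\bar x^{[0,L-1]}\\\bar u^{[0,L-1]}\end{bmatrix}
=\begin{bmatrix}H_L^\star(x)\\H_L^\star(u)\end{bmatrix}g. \tag{5}
$$

**Proof.** Since $H_{L+n}^\star(u)$ has full row rank, $\dim\mathcal D_{L+n}\ge m(L+n)$. Thus $d_{L+n}\le n$. If $d_L\ge1$, then $n$ applications of Lemma 1 give $d_{L+n}\ge n+1$, a contradiction. Hence $\mathcal D_L=\mathcal B_L$, which is the assertion about (5). The isomorphism (2) sends the columns of the matrix in (5) to those of the matrix in (4), so (4) follows. ∎

**Remark 2.** The proof of van Waarde et al. (2020, Thm. 2) has six steps:

1. Construct $n+1$ annihilators from powers of $A$.
2. Bound the dimension of the deeper left kernel by $n$.
3. Eliminate the input part of the first annihilator by induction.
4. Apply the Cayley–Hamilton theorem and use excitation a second time.
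5. Back-substitute and apply the Kalman rank test.
6. Pass from the rank condition to trajectories through Toeplitz and observability matrices.

Our proof keeps step 2, as the inequality $d_{L+n}\le n$. Lemma 1 replaces steps 1, 3, 4 and 5, and step 6 disappears because we work with trajectories throughout. The argument is valid over any field. Unlike that of Berberich et al. (2023), it gives no singular value bounds.

## 4. Experimental Design with Minimal Lengths

This section is independent of Theorem 2. It obtains the length thresholds in Theorem 2 of Cao and Wang (2025) from a single pulse train. The same pulse pattern underlies their designs, and pulse inputs for a single signal were studied by Alsalti et al. (2023).

**Theorem 3.** *Let $p\ge2$ and $mL\ge2$. Prescribe lengths $T_i\ge L$, equal where Definition 2 requires it. There exist signals of these lengths, none PE of order $L$, that satisfy a given CPE condition of order $L$ for all nonzero weights if and only if*

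1. *for MCPE, $\sum_{i=1}^pT_i\ge mL+p(L-1)$;*
2. *for CCPE, $T_0\ge(m+1)L-1$;*
3. *for HCPE, $T_0+\sum_{i=\bar p+1}^pT_i\ge mL+(p-\bar p+1)(L-1)$.*

**Proof.** Each inequality says that the matrix in Definition 2 has at least $mL$ columns, so it is necessary.

For sufficiency, let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define $s:\mathbb Z\to\mathbb R^m$ by $s(jL-1)=e_j$ for $1\le j\le m$, and $s(k)=0$ otherwise. Put $v_t=s^{[t,t+L-1]}$. Then $v_0,\dots,v_{mL-1}$ are the standard basis vectors of $\mathbb R^{mL}$ in some order, and every other $v_t$ is zero.

1\) Let $a=\min(c_1,mL-1)$, $t_1=a-c_1$ and $t_{i+1}=t_i+c_i$. Set $z_i(k)=s(t_i+k)$, so that $H_L(z_i)$ has the columns $v_t$ with $t_i\le t<t_{i+1}$. Clearly $t_1\le0$. Also $t_{p+1}\ge mL$: this is the hypothesis if $a=c_1$, and otherwise it follows from $c_2\ge1$. Every basis vector therefore occurs, which gives MCPE. Since $1\le t_2\le mL-1$, the signal $z_1$ misses $v_{mL-1}$ and the others miss $v_0$. So none is PE.

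2\) Take $z_1(k)=s(k+1)$, $z_2(k)=e_1$, and $z_i=0$ for $i>2$. Their Hankel matrices have ranks $mL-1$, $1$ and $0$, so none is PE. Every window of $z_2$ equals $b=v_0+\dots+v_{L-1}$. Thus $H_L^{cum}(z)$ has the columns $\alpha_1v_t+\alpha_2b$ for $1\le t\le c_0$, where $c_0\ge mL$. As $v_{mL}=0$, its image contains $b$, hence $v_1,\dots,v_{mL-1}$, and hence $v_0$.

3\) If $\bar p=p$, use 2). Otherwise apply 1) to the lengths $T_0,T_{\bar p+1},\dots,T_p$. Use the resulting signals as $z_1,z_{\bar p+1},\dots,z_p$, and set $z_i=0$ for $2\le i\le\bar p$. ∎

**Remark 3.** The two restrictions are unavoidable. For $p=1$, CPE is the same as PE, and for $mL=1$, only the zero signal fails to be PE. The hybrid sum printed by Cao and Wang starts at $\bar p$ and so counts $T_0$ twice; we have corrected the index. Their design procedures leave some samples free. Theorem 3 exhibits explicit signals and makes no claim about those free choices.

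## 5. An Illustrative Example

The following example shows that the count in Theorem 2 has no slack. Let $m=1$ and $N=L+n-1$. Take the controllable shift register with state $x(k)=(u(k-1),\dots,u(k-n))$, where $u(k)=0$ for $k<0$. Apply one input of length $2N-1$ with $u(N-1)=1$ and all other samples zero. This input is PE of order $N$.

Let $L\le\ell\le N$. Under (2), the $\ell$-window starting at time $t$ becomes a fixed rearrangement of $u(t-n),\dots,u(t+\ell-1)$. It is zero for $0\le t<N-\ell$. For the remaining times $N-\ell\le t\le2N-1-\ell$, it runs through $N$ distinct unit vectors. Hence $d_\ell=n+\ell-N$, that is,

$$
d_L=1,\quad d_{L+1}=2,\quad\dots,\quad d_{L+n-1}=n.
$$

The deficiency can thus grow by exactly one at each step, and excitation of order $L+n-1$ does not suffice. Shakouri et al. (2025) prove the stronger fact that every input that is not PE of order $L+n$ fails for some controllable system.

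## 6. Conclusion

For a controllable system with exact data, a positive rank deficiency grows with each increase in depth, while excitation of order $L+n$ bounds it by $n$ at that depth. These two facts prove the fundamental lemma under the mosaic, cumulative and hybrid conditions at once. A natural next question is whether Lemma 1 has a quantitative form that applies to noisy data.

## Appendix

### A. Proof of Theorem 1

Whenever the matrices involved are defined, block multiplication gives

$$
H_L^{cum}=H_L^{mos}S_1,\qquad H_L^{hyb}=H_L^{mos}S_2,\qquad H_L^{cum}=H_L^{hyb}S_3.
$$

The map $v\mapsto vHS$ is injective exactly when $v\mapsto vH$ is injective and its range meets $\operatorname{leftker}S$ only in zero. In other words, $HS$ has full row rank if and only if $H$ has full row rank and $\operatorname{row}H\cap\operatorname{leftker}S=\{0\}$. Applying this to the three products gives every assertion. ∎

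### B. Proof of Lemma 1

Let $\mathcal E$ be the space of $(\ell+1)$-long trajectories whose first $\ell$-window lies in $\mathcal D_\ell$. When a trajectory is extended by one sample, the new state is determined and the new input is free. So $\dim\mathcal E=\dim\mathcal D_\ell+m$, and $\mathcal E$ has codimension $d_\ell$ in $\mathcal B_{\ell+1}$.

Both $\ell$-windows of any element of $\mathcal D_{\ell+1}$ lie in $\mathcal D_\ell$, because this holds for the data windows that span $\mathcal D_{\ell+1}$. In particular, $\mathcal D_{\ell+1}\subseteq\mathcal E$.

Suppose $d_{\ell+1}\le d_\ell$. Then $\mathcal D_{\ell+1}=\mathcal E$. Consequently, along *any* trajectory of (1), if one $\ell$-window lies in $\mathcal D_\ell$, so does the next, since together they form an element of $\mathcal E=\mathcal D_{\ell+1}$.

By controllability, every $w\in\mathcal B_\ell$ is the last window of a trajectory whose first window is zero: rest at the origin for $\ell$ steps, steer to the initial state of $w$, and then apply the inputs of $w$. Since $0\in\mathcal D_\ell$, it follows that $w\in\mathcal D_\ell$. Hence $d_\ell=0$. ∎
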